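# A SUPERPOLYNOMIAL GAP BETWEEN MONOTONE AND NONMONOTONE ACCEPTANCE RULES FOR RANDOMLY PERTURBED MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study second-order methods in which a trial point is either accepted, so that its value, gradient and Hessian become known, or rejected without further information. The objective is $f(x)-v^Tx$ on $R^n$, where $v$ is standard Gaussian and $f$ has quadratic growth and a bounded Lipschitz Hessian, with constants polynomial in $n$. For large $n$ and every monotone method, deterministic or randomized, there is such an $f$ on which $2^{c\sqrt n}$ trials fail, with probability at least $1-1/n$, to give a second-order stationary point to accuracy $2^{-\sqrt n}$. In the same model, a randomized method that compares trial values with the larger of the last two accepted values reaches this accuracy in polynomially many trials, with probability at least $1-1/n$.

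*Mathematics subject classification:* 65K05, 90C30, 90C60.
*Key words:* Nonmonotone method, Second-order stationary point, Smoothed analysis, Lower bound.

## 1. Introduction

We are concerned with the problem

$$\min_{x\in R^n}F(x)=f(x)-v^Tx,\tag{1.1}$$

where $f$ is smooth and nonconvex and $v$ is a random perturbation, drawn once before the computation starts.

A monotone method accepts a trial point only if the objective does not increase. Grippo, Lampariello and Lucidi [12] replaced the current value in this test by the largest of several recent values. Ferris, Lucidi and Roma [10] and Zhou and Sun [18] combined this device with directions of negative curvature, the latter using McCormick's step rule [14]. The theorem of [18] gives the monotone and nonmonotone versions the same guarantee, while its experiments often favour the nonmonotone one by a wide margin. This leaves a basic question. Is there something that a nonmonotone method can do efficiently and no monotone method can, however its steps are chosen?

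The worst-case bounds in [6, 11] show that nonmonotone rules retain the order of their monotone counterparts. For functions with Lipschitz Hessian, the monotone cubic Newton method [16] already has the optimal dimension-free worst-case order for finding a small gradient [5]. Jarre [13] proved an exponential lower bound for piecewise linear descent paths on one function, but this restricts the whole path and not only the iterates. Identifying problems on which nonmonotone acceptance has a provable advantage was recently proposed, for direct search, in [9].

We answer the question in the smoothed setting of Spielman and Teng [17], for methods that learn nothing from a rejected trial except its rejection. The main result, Theorem 5.4, says that every monotone method of this kind can be forced to use $2^{c\sqrt n}$ trials to reach second-order accuracy $2^{-\sqrt n}$. The functions concerned have polynomially bounded growth and smoothness constants. Theorem 3.3 supplies a nonmonotone method that needs only polynomially many trials on the same class, with high probability.

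Smoothed bounds for convex and gradient-dominated functions are studied in [7]. The closest lower bound known to us is that of Michel and Scott [15], who show that some executions of a local search for Max-Cut cancel the noise to high precision and then run for a long time. Here we force such a cancellation on every monotone method. We also use the classical ideas of a hidden path [1] and of random directions revealed one at a time [5]. The upper bound is related in spirit to isolation by random linear costs [3] and to random-walk perturbations in online learning [8].

The following notation is used.

1. $\|\cdot\|$ is the Euclidean norm or the induced operator norm, and $e_i$ is a coordinate vector.
2. $g$ and $H$ are the gradient and Hessian of $F$, and $F_w(x)=f(x)-w^Tx$.
3. $c$, $C$ and the constants in $O(\cdot)$ are positive and absolute.
4. $\chi:R\to[0,1]$ is a fixed smooth nonincreasing function, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.

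Section 2 describes the model and the nonmonotone method, which is analysed in section 3. Section 4 constructs the hard problems, section 5 proves the lower bound, and section 6 concludes.

## 2. The Acceptance Model and a Nonmonotone Method

We begin with the problem class and the class of methods.

**Definition 2.1.** *For $B\ge1$, the class $\mathcal F(n,B)$ consists of the $C^2$ functions on $R^n$ with $f(0)=0$ and*

$$f(x)\ge\|x\|^2/B-B,\qquad\|\nabla^2f(x)\|\le B,\qquad\|\nabla^2f(x)-\nabla^2f(y)\|\le B\|x-y\|.$$

*A point $x$ is an $\varepsilon$-point of $F$ if $\|g(x)\|\le\varepsilon$ and $H(x)\succeq-\varepsilon I$.*

We take $v\sim N(0,I)$. Other noise levels correspond to rescaling $f$.

**Definition 2.2.** *A method with memory $M\ge0$ starts at $x_0=0$ and knows $F,g,H$ there. In each trial it uses all its information, and possibly random choices, to select any point $y$ and any threshold*

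$$t\le\max_{0\le j\le\min\{k,M\}}F(x_{k-j}),\tag{2.1}$$

*where $x_k$ is the current iterate. If $F(y)\le t$, then $x_{k+1}=y$ and $F(y),g(y),H(y)$ are revealed. Otherwise the method is told only that the trial failed. At the end it may output any point. The method is monotone if $M=0$.*

There is no restriction on directions, steplengths or arithmetic work. The monotone class includes Armijo backtracking along any direction, McCormick's rule, and the algorithm of [18] with $M=0$. It also includes trust region and adaptive cubic methods that change their parameter by a fixed factor after a rejection. Some limit on the information from rejected trials is needed, since otherwise a method could explore freely and become "monotone" by postponing acceptance.

For $0<\delta<1$ put

$$\alpha=\frac{\delta^9}{2^{14}B^6n^3},\qquad\theta=4B\alpha^2,\qquad K=\Big\lceil\frac{2n}{\delta\alpha^3}\Big\rceil.\tag{2.2}$$

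We define a direction $d(x,w)$ as follows. If $H(x)-4B\alpha I$ has a negative eigenvalue, let $d$ be a unit vector with $d^TH(x)d\le4B\alpha$. One can be read from the Bunch–Parlett factorization [4], as in [18]. Otherwise let $s=-H(x)^{-1}\nabla F_w(x)$, and take $d=s/\|s\|$ if $\|s\|>\alpha$. In the remaining case we call $x$ *safe* for $w$ and take $d=0$.

**Algorithm 2.3.**

*Step 0.* Draw a walk $\xi_0=0,\xi_1,\dots,\xi_K$ with independent $N(0,\theta^2I)$ increments, and draw $k^*$ uniformly from $\{0,\dots,K-1\}$. Write $w_k=v-\xi_{k^*}+\xi_k$. Set $\hat x_0=0$, $k=0$.

*Step 1.* If $k=k^*$, go to Step 4.

*Step 2.* With $d=d(\hat x_k,w_k)$, form the list $0,\ \pm(\delta/B)e_1,\ \hat x_k,\ \hat x_k\pm\alpha d$. Discard the entries with $F>F(x_0)$.

*Step 3.* Let $\hat x_{k+1}$ be the first remaining entry with the least value of $F_{w_{k+1}}$. Increase $k$ by one and go to Step 1.

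*Step 4.* If $\hat x_{k^*}$ is safe for $v$, apply Newton's method to $F$ from it. Otherwise report failure.

The algorithm need not know $v$, because $F_{w_k}(x)=F(x)+(\xi_{k^*}-\xi_k)^Tx$. Step 2 uses trials with threshold $F(x_0)$. These obey (2.1) directly if $M\ge6K$. They obey it for every $M\ge1$ if each accepted trial is followed by a return to $x_0$.

## 3. Convergence Analysis

In this section $f\in\mathcal F(n,B)$.

**Lemma 3.1.** *From a point that is safe for $v$, Newton's method does not increase $F$ and converges to a local minimizer at which $H\succeq2B\alpha I$. Its steps satisfy $\|s_k\|\le4\alpha\,4^{-2^k}$.*

*Proof.* Within distance $2\alpha$ of the safe point we have $H\succeq2B\alpha I$. The gradient after the step $s_k$ has norm at most $B\|s_k\|^2/2$, so $\|s_{k+1}\|\le\|s_k\|^2/(4\alpha)$ while the iterates stay in this ball. As $\|s_0\|\le\alpha$, induction gives the stated bound, and the total length is below $2\alpha$. Each step changes $F$ by at most $-B\alpha\|s_k\|^2+B\|s_k\|^3/6\le0$. ∎

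By the *ideal process* we mean Steps 2 and 3, performed $K$ times without discarding any entry.

**Lemma 3.2.** *Run the ideal process with $w_k=u+\xi_k$, where $u\sim N(0,I)$ is independent of the walk and of $k^*$. Then $\hat x_{k^*}$ is safe for $w_{k^*}$ with probability at least $1-\delta$.*

*Proof.* Let $G_k=F_{w_{k+1}}(\hat x_k)-F_{w_{k+1}}(\hat x_{k+1})\ge0$. Condition on $w_0,\dots,w_k$, and suppose that $\hat x_k$ is not safe for $w_k$.

In the first case of the definition of $d$, the quantity $d^T\nabla F_{w_{k+1}}(\hat x_k)$ is Gaussian with variance $\theta^2$. Choosing the better sign gives

$$E\,G_k\ge\alpha\theta\sqrt{2/\pi}-2B\alpha^3-B\alpha^3/6\ge B\alpha^3.$$

In the second case $q=d^THd\ge4B\alpha$ and $d^T\nabla F_{w_k}(\hat x_k)=-\|s\|q\le-\alpha q$. The next increment has mean zero, so $E\,G_k\ge\alpha^2q/2-B\alpha^3/6\ge B\alpha^3$.

Now remove the conditioning. We have $E\,F_{w_{k+1}}(\hat x_k)=E\,F_{w_k}(\hat x_k)$, $F_w\ge-B-B\|w\|^2/4$ and $nK\theta^2\le1$. Hence

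$$\sum_{k<K}E\,G_k=-E\,F_{w_K}(\hat x_K)\le B+B(n+1)/4\le2Bn.$$

The average probability of being unsafe is therefore at most $2n/(K\alpha^3)\le\delta$. ∎

**Theorem 3.3.** *Let $f\in\mathcal F(n,B)$, $v\sim N(0,I)$ and $M\ge1$. With probability at least $1-5\delta$, Algorithm 2.3 converges to a local minimizer of $F$ with positive definite Hessian, and for every $\varepsilon\in(0,1/4)$ it finds an $\varepsilon$-point within $O(K+\log\log(1/\varepsilon))$ trials. The number $K$ is polynomial in $n$, $B$ and $1/\delta$.*

*Proof.* By (2.2), $\beta:=\theta\sqrt{nK}/\delta\le\delta^3/(16B^2\sqrt n)$. The algorithm uses $u=v-\xi_{k^*}$. Given the walk and $k^*$, the law of this vector is within total variation distance $\|\xi_{k^*}\|$ of $N(0,I)$, and $E\|\xi_{k^*}\|\le\delta$. By Lemma 3.2, the ideal process is safe for $w_{k^*}=v$ at time $k^*$ with probability at least $1-2\delta$.

Each of the events

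$$|e_1^Tg(0)|\ge\delta,\qquad\|v\|\le\sqrt n/\delta,\qquad\max_k\|\xi_k\|\le\beta$$

fails with probability at most $\delta$, the last by Doob's inequality. Suppose that all three hold. Then $F\le-\delta^2/(2B)$ at one of the points $\pm(\delta/B)e_1$. Also $F_{w_k}(\hat x_k)\le0$ gives $\|\hat x_k\|\le B(\|w_k\|+1)\le3B\sqrt n/\delta$. Comparing $\hat x_k$ with that point and using $\|w_k-v\|\le2\beta$, we get for $k\ge1$

$$F(\hat x_k)\le-\delta^2/(2B)+8\beta B\sqrt n/\delta\le0=F(x_0).$$

So the entry selected by the ideal process is never discarded, and the algorithm follows that process. Lemma 3.1 completes the proof. ∎

## 4. Construction of the Hard Problems

Our function consists of *rooms* joined by narrow descending channels. The way out of a room can be discovered only near its bottom. It leads to a corridor whose slope is the difference between a prescribed number and one coordinate of $v$. A monotone method, having been to the bottom, can follow the corridor only downhill. It thus reads one binary digit of $v$, and later rooms use the digits to cancel the perturbation. In the last room the cancellation is precise enough for a maze to survive.

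The main difficulty is that the position of the bottom depends on all coordinates of $v$, and there is not enough space for a room for every possible list of digits. We therefore let many lists share a room, and use random tags to hide which ones do.

### 4.1. Two building blocks

Let $R\ge1$ and $\phi_0(x)=\|x\|^2/R^2$ on a space of dimension $d$. Let $\phi_1,\dots,\phi_Q$ be $C^3$ functions, called *pieces*. We call $\{\phi_l\le3\}$ the *support* of $\phi_l$, and assume that it lies in the ball $\|x\|\le R$. On its support, each piece is assumed to have first and second derivatives bounded by $G\ge2R$, and third derivative bounded by $G'$. The *soft minimum* is

$$\Phi=-\tau\log\Big(e^{-\phi_0/\tau}+\sum_{l=1}^Q\chi(\phi_l-1)e^{-\phi_l/\tau}\Big),\qquad0<\tau\le(dG\log(Q+2))^{-C_0},\tag{4.1}$$

where $C_0$ is a large absolute constant. Put $\nu=e^{-1/(4\tau)}$. For $0\le l\le Q$, we say that $\phi_l$ is *flat at $x$* if

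$$\|\nabla\phi_l(x)\|\le\tau^{1/3},\qquad\phi_l(x)\le\min_{l'}\phi_{l'}(x)+\tau^{1/3}.$$

A *leg* from $p$ to $p'$, with height $h\le-1$ and stiffness $A\in[1,G]$, consists of the following pieces, called *beads*:

$$\frac A2\Big\|x-p-\frac lq(p'-p)\Big\|^2+h-\frac lq,\qquad l=0,\dots,q,\quad q=\lceil4AR^2\rceil.$$

**Lemma 4.1.** (a) *The second and third derivatives of $\Phi$ are $O(G'+G^3/\tau^2)$.*

(b) *Let $\|x\|\le R$. Let $\mathcal A$ be a nonempty index set with $\phi_l(x)<2$ for $l\in\mathcal A$ and $\phi_l(x)\ge\min_{l'\in\mathcal A}\phi_{l'}(x)+1/2$ for $l\notin\mathcal A$. Let $\pi_l\propto e^{-\phi_l(x)/\tau}$ be probabilities on $\mathcal A$. Then $\nabla\Phi(x)$ and $\nabla^2\Phi(x)$ are within $\nu$ of*

$$\sum\pi_l\nabla\phi_l(x)\quad\text{and}\quad\sum\pi_l\nabla^2\phi_l(x)-\tau^{-1}\mathrm{Cov}_\pi(\nabla\phi_l(x)).$$

(c) *If $\|\nabla\Phi(x)\|\le\tau$ and $\nabla^2\Phi(x)\succeq-I$, then some $\phi_l$ is flat at $x$.*

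(d) *Only the last bead of a leg can be flat. If a leg starts at the origin, $\phi_0$ is nowhere flat.*

*Proof.* Outside the ball, $\Phi=\phi_0$. Inside it, the sum $Z$ in (4.1) is at least $e^{-1/\tau}\ge Qe^{-2/\tau}$. Hence $\|\nabla^kZ\|\le C(G/\tau)^kZ$ for $k=1,2$, and $\|\nabla^3Z\|\le C((G/\tau)^3+G'/\tau)Z$. This gives (a).

The formulas in (b) are exact if only the terms in $\mathcal A$ are kept. The ratio of the other terms to these, together with its first two derivatives, is $O(Q(G/\tau)^2e^{-1/(2\tau)})$. This gives (b).

In (c) the gradient bound implies $\|x\|\le R$. Apply (b) with $\mathcal A=\{l:\phi_l(x)<2\}$ and take traces to get $\sum\pi_l\|\nabla\phi_l\|^2\le3\tau dG$. The indices with $\pi_l\ge1/(2Q+2)$ carry at least half the weight, so one of them has $\|\nabla\phi_l\|^2\le6\tau dG$. Its value exceeds the minimum by at most $\tau\log(2Q+2)$. Thus it is flat.

For (d), suppose that bead $l<q$ has gradient at most $\tau^{1/3}$ at $x$. The next bead is lower there by at least

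$$1/q-2AR^2/q^2-2R\tau^{1/3}/q\ge1/(4q)>\tau^{1/3}.$$

Similarly, $\|\nabla\phi_0(x)\|\le\tau^{1/3}$ gives $\|x\|\le R^2\tau^{1/3}$, where the bead at the origin is below $-1/2$. ∎

The second block is a conical bowl with a drain. For a unit vector $u\in R^m$ and small $r>0$, write $t=u^Tz+100r$ and $s=\|z-(u^Tz)u\|$. Define

$$b(z)=\sqrt{r^2+\|z\|^2},\qquad\psi(z)=P(t)\chi(20s/t),\qquad P(t)=t(3-t)(1-\chi(t/r))\chi(t-1),$$

with $\psi=0$ for $t\le r$.

**Lemma 4.2.** *For $r$ below an absolute constant, the following hold.*

(a) *$0\le\psi\le3\min\{1,\|z\|+100r\}$. The derivatives of $b$ and $\psi$ of order $k=1,2,3$ are $O(r^{1-k})$.*

(b) *On the closure of $\{\psi\ne0\}$ we have $\|z\|\le4$, and either $\|z\|<1000r$ or $\|z/\|z\|-u\|\le1/4$.*

(c) *Let $V=b-\psi$. If $\|z-u\|\ge1/40$, then $\|\nabla V(z)\|\ge c$. If $\|z-u\|\le1/40$, then $(z-u)^T\nabla V(z)\ge0.9\|z-u\|^2-Cr\|z-u\|$.*

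*Proof.* Parts (a) and (b) follow from the formulas, since $\psi\ne0$ requires $r\le t\le3$ and $s\le t/10$, and $\psi$ depends on $s$ only where $s\ge t/20$.

For (c), note that $\partial_sV\ge s/b$ everywhere. If $t\le2r$, then $\partial_tV\le u^Tz/b<0$, so $\|\nabla V\|\ge\|z\|/b\ge1/2$. If $t>2r$, then $b\le52t+s$, which settles the case $s\ge t/100$.

Let $t>2r$ and $s<t/100$. Then $\partial_tV=u^Tz/b-P'(t)$, where $P'=3-2t$ for $t\le2$ and $P'\le0$ for $t\ge2$. Thus $\partial_tV\le-0.02$ for $t\le0.99$, and $\partial_tV\ge0.01$ for $t\ge1.01$. The remaining points satisfy $\|z-u\|<1/40$.

For $\|z-u\|\le1/40$ we have $\nabla V=z/\|z\|-u+2(u^Tz-1)u+O(r)$. Its main part has inner product with $z-u$ equal to

$$(\|z\|-u^Tz)(1+1/\|z\|)+2(u^Tz-1)^2\ge0.9\|z-u\|^2.\qquad∎$$

### 4.2. Digits and labels

From now on $n$ is sufficiently large, and

$$m=\lfloor\sqrt n\rfloor,\quad J=\lfloor m/10\rfloor,\quad A=n^4,\quad D=n^9,\quad\tau=n^{-C_1},\quad\sigma=\tau/n^4,\quad\varepsilon=2^{-\sqrt n}\sigma/n,$$

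where $C_1$ is a large absolute constant. We work with $v\sim N(0,(\sigma/n)^2I)$ and rescale at the end. For $|v_i|<\sigma/2$, write

$$v_i=\sigma\sum_{d\ge1}v_{i,d}2^{-d-1},\qquad v_{i,d}=\pm1.$$

The digits are read in a fixed order, in phases $k=0,\dots,J-1$. In phase $k$ we take $i=1,\dots,n$ in turn and read the digits of $v_i$ from the first onwards. We stop at digit $2k+2$ if $i\le m+1$, and at digit $k+1$ otherwise. Number these readings $j=0,\dots,N-1$. Then $N\le n^2/50$.

Let $\mathcal K_j$ be the set of positions $(i,d)$ covered by the first $j$ readings. Its subset $\mathcal M_j$ of *stored* positions consists of:

- all positions in $\mathcal K_j$ with $i\le m+1$;
- for each other coordinate, its last $\lceil5\log_2n\rceil$ positions in $\mathcal K_j$, or all of them if there are fewer;
- the positions $(i,1),\dots,(i,d-1)$, if reading $j$ concerns $(i,d)$.

Every position in $\mathcal M_{j+1}$ either belongs to $\mathcal M_j$ or is the one just read. At most $J$ positions are dropped at each step.

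A *room* of layer $j$ is labelled by an assignment of signs to $\mathcal M_j$ and a tag in $\{0,1\}^J$. Layer $0$ has just one room, the root. There are at most $n^{6n}$ rooms.

A room of layer $j<N$ has two outgoing edges, one for each outcome $\pm$ of reading $j$. The outcome determines the signs of the successor. Its tag is drawn uniformly, independently for each edge. At most $2^{2J+1}$ edges enter any room.

A *cell* of layer $j$ is an assignment of signs to $\mathcal K_j$. We identify it with the vector $\bar v\in R^n$ of the corresponding partial sums. It determines a walk from the root, and we call it a cell *of* the room in layer $j$ where the walk ends.

### 4.3. The function

Each room $a$ of layer $j$ has height $h_j=-5(j+1)$ and a centre $p_a$. The last coordinate of $p_a$ is $10D(j+1)$, and the others are uniform in $[0,n^{20}]$. For $j<N$ the room also has uniform unit vectors $u_a,w_a^\pm,o_a^\pm\in R^m$. All these choices are independent of each other, of the tags and of $v$.

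**Rooms of layer $j<N$.** Suppose that reading $j$ concerns $(i,d)$ and belongs to phase $k$. Put

$$r=\sigma2^{-k},\qquad S=n^3\sigma4^{-k}.$$

Write $x-p_a=(z,\eta,y)$. Here $\eta$ is coordinate $i$, the vector $z$ consists of the first $m$ coordinates other than $i$, and $y$ consists of the rest. Put $Y=(\eta,y)$.

Define $\ell_a\in R^n$ from the stored digits. Its $z$-entries are the full stored partial sums, its $\eta$-entry is the partial sum through digit $d-1$, and its $y$-entries are zero. For a cell $\bar v$, let $Y_{\bar v}$ be the $Y$-part of $(\bar v-\ell_a)/A$, and set

$$\Theta_a(Y)=\sum_{\bar v\text{ a cell of }a}\chi(\|Y-Y_{\bar v}\|/r).$$

Two distinct cells with the same stored digits differ by at least $n^5\sigma2^{-k-1}$ in some coordinate beyond $m+1$. For such cells,

$$\|Y_{\bar v}-Y_{\bar v'}\|\ge nr/2>4r.\tag{4.2}$$

In particular, the terms of $\Theta_a$ do not overlap.

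Use $b$ and $\psi$ with this $r$ and with $u=u_a$. Put

$$\omega(\eta)=(1-\chi(4|\eta|/D))\,w_a^{\operatorname{sign}\eta},\qquad\tilde z=z-\omega(\eta),\qquad\gamma=\chi(80\|\tilde z-u\|),$$

$$W=b(\tilde z)-\Big[1-\chi\Big(\frac{\|\tilde z\|}{1000r}\Big)(1-\Theta_a(Y))\Big]\psi(\tilde z).$$

The piece belonging to the room is

$$\phi_a=h_j+\ell_a^T(x-p_a)+\frac A2\|y\|^2+\frac A2(1-\gamma)\eta^2+(|\eta|-D)_+^4+(\|\tilde z\|-5)_+^4+SW.\tag{4.3}$$

The drain reaches the bottom of the bowl only where $\Theta_a>0$. At its other end $\gamma=1$, which opens a corridor in the direction $\eta$. The function $\omega$ bends the two ends of this corridor in hidden directions.

**Rooms of layer $N$.** Let $T=\lfloor2^{c_0J}\rfloor$ and $\zeta_0=0$. Let $\zeta_1,\dots,\zeta_{T+2}$ be further independent uniform unit vectors in $R^m$. Take the legs from $\zeta_{t-1}$ to $\zeta_t$, with height $-t$ and stiffness $10^5T$. Their beads have supports of radius at most $1/100$. Let $\Gamma$ be their soft minimum, with $R=2$ and parameter $\tau'=T^{-C}$.

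We fix $c_0\in(0,1/2]$ so small that the number of beads, $1/\tau'$, and $\Gamma$ with its first three derivatives on $\|z\|\le2$ are all bounded by $2^{J/2}$. By Lemma 4.1(c),(d),

$$\|\nabla\Gamma(z)\|\le\tau',\quad\nabla^2\Gamma(z)\succeq-I\quad\Longrightarrow\quad\|z-\zeta_{T+2}\|\le1/100.\tag{4.4}$$

Write $x-p_a=(z,y)$, where $z$ consists of the first $m$ coordinates. Let $\ell_a$ contain the stored partial sums in these coordinates and zeros elsewhere. Set

$$\phi_a=h_N+\ell_a^T(x-p_a)+\frac A2\|y\|^2+(\|z\|-5)_+^4+2^{-J}\Gamma(z).\tag{4.5}$$

**Channels.** The edge $\pm$ from a room $a$ of layer $j$ to its successor $a'$ carries three consecutive legs, with stiffness $A$ and heights $h_j-1$, $h_j-2$, $h_j-3$.

1. The first starts at $p_a+(u_a+w_a^\pm,\pm D,0)$ and moves a distance $1$ along a fixed $y$-coordinate other than the $n$th.
2. The second moves along $e_n$ until the last coordinate exceeds that of $p_a$ by $5D$.
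3. The third ends at the point of $a'$ with $z=o_a^\pm$ and all other local coordinates zero.

One more leg, with stiffness $A$ and height $-3$, joins the origin to the centre of the root.

Finally, let $f$ be the soft minimum of all rooms and all these beads, with $R=n^{21}$ and parameter $\tau$. The *box* of a room is the set $\{\|x-p_a\|\le2D,\ \|y\|\le1/2\}$.

**Lemma 4.3.** *For every outcome of the random choices, the support of a channel bead has radius at most $1/n$. The support of a room lies in the interior of its box, and $\phi_a\ge h_j-1/4$. Moreover, $(n/\sigma)(f-f(0))\in\mathcal F(n,n^C)$.*

*Proof.* All heights are at least $-n^2/8$, which gives the claim about beads. The claims about rooms follow from the quadratic and quartic terms in (4.3) and (4.5), because $\|\ell_a\|,S\le\tau$, $W\ge-3$ and $2^{-J}\Gamma\ge-2^{-J/2}$.

By (4.2) and Lemma 4.2(a), the derivatives of $W$ of order $l=1,2,3$ are $O(r^{1-l})$. Here we use that $\psi=O(r)$ wherever the bracket in $W$ varies. Now $S/r\le n^3$ and $S/r^2=n^3/\sigma$. Thus we can take $G=n^{23}$, independently of $C_1$, and $G'$ polynomial in $n$. Since $Q\le n^{7n}$, the condition in (4.1) holds for large $C_1$.

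Lemma 4.1(a) now bounds the derivatives of $f$. We have $f(0)\le0$, $f\ge-n^2$ everywhere, and $f=\phi_0$ outside the ball of radius $n^{21}$. This gives the growth condition. ∎

## 5. The Lower Bound for Monotone Methods

Call $v$ *regular* if, for all $i$ and all $d\le2J$, we have $|v_i|<\sigma/2$ and $v_i$ differs from its partial sum through digit $d-1$ by at least $n^{-4}\sigma2^{-d}$. The second condition excludes, for each $(i,d)$, a set of length $n^{-4}\sigma$. The density of $v_i$ is at most $n/\sigma$. Hence $v$ is regular with probability at least $1-1/(2n)$.

Fix a regular $v$. Its digits determine a walk $a_0,\dots,a_N$ and a cell in each layer. These rooms and cells, the channels of this walk, and the initial leg are called *true*. Let $F^*$ be the soft minimum of the true pieces, minus $v^Tx$.

For the room $a=a_j$ with $j<N$, write $v-\ell_a=(\mu,\Delta,v_y)$ and $Y^*=(\Delta,v_y)/A$, and let $\bar v$ be the true cell. The reading schedule and regularity give

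$$\|\mu\|\le\sqrt m\,S/n^3,\qquad S/(4n^7)\le|\Delta|\le\sigma,\qquad\|Y_{\bar v}-Y^*\|\le r/n.\tag{5.1}$$

The true edge has the sign of $\Delta$. We write the proofs for $\Delta>0$, the other case being symmetric. With $E_j=h_j-v^Tp_a-\|v_y\|^2/(2A)$, we have

$$\begin{aligned}\phi_a-v^Tx={}&E_j+\frac A2\|y-v_y/A\|^2+\frac A2(1-\gamma)\eta^2-\Delta\eta\\&+(|\eta|-D)_+^4+(\|\tilde z\|-5)_+^4+SW-\mu^Tz.\end{aligned}\tag{5.2}$$

Note that $\nu\le\varepsilon$ and $T\varepsilon\le S/n^{10}$ in every phase. We shall also use the following fact, valid for $j\le N$.

(G) *In the box of $a_j$, the function $\phi_0$ and all true pieces are at least $h_j+1$, except possibly $a_j$ itself and the first leg leaving it.*

For $\phi_0$ and the earlier pieces this follows from their heights. The supports of the other later pieces miss the box. Indeed, the second leg has $\|y\|=1$, and all the rest lie more than $4D$ beyond $p_{a_j}$ in the last coordinate.

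**Lemma 5.1.** *Every $\varepsilon$-point of $F^*$ lies in the support of $a_N$ and satisfies $\|z-\zeta_{T+2}\|\le1/100$ in the coordinates of that room.*

*Proof.* Let $x$ be such a point. Since $\|v\|+\varepsilon\le\tau$, Lemma 4.1(c) gives a function that is flat at $x$. By Lemma 4.1(d), it is a room or the last bead before a room. The latter is impossible, because the room is lower by at least $1/2$ there. So some room $a_j$ is flat at $x$.

Suppose that $j<N$. On the box, the terms $\ell_a^T(x-p_a)$ and $SW$ have gradients $O(\tau)$ and values $O(D\tau)$. Differentiate (4.3) in $y$, then along $(\omega'(\eta),1,0)$, and then in $z$ if $\|\tilde z\|>5$. This shows that

$$A\|y\|,\qquad(1-\gamma)A|\eta|+4(|\eta|-D)_+^3,\qquad(\|\tilde z\|-5)_+^3$$

are all $O(\tau^{1/3})$. Therefore $\phi_{a_j}(x)\le h_j+1/4$.

By (G) and Lemma 4.1(b), $\nabla F^*(x)$ is within $\nu$ of a convex combination of the gradient of (5.2) and the gradients, minus $v$, of beads of the first leg. Such beads occur only if $\|\tilde z-u\|\le1/n$ and $|\eta-D|\le1/n$, in which case $\omega=w_a^+$ near $\eta$. Put $\rho=1/(2n^2)$. There are four cases.

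*Case 1: $\|\tilde z-u\|>1/40$.* No beads occur and $\gamma=0$, so $|\eta|\le1$ and $\tilde z=z$. The $Y$-gradient of (5.2) is $A(Y-Y^*)+O(S)$. Hence $\|Y-Y^*\|=O(S/A)=O(r/n)$, and (5.1) gives $\Theta_a=1$ near $Y$. Thus $W=b-\psi$ near $x$. By Lemma 4.2(c), the $z$-gradient has norm at least $cS-\|\mu\|>2\varepsilon$. For $\|z\|>5$ the quartic term only increases this norm. This is a contradiction.

*Case 2: $\rho\le\|\tilde z-u\|\le1/40$.* Differentiate in $z$ along the unit vector in the direction $\tilde z-u$. The term containing $1-\gamma$ contributes a nonnegative amount. By Lemma 4.2(c), the derivative of (5.2) is at least $S\rho/2-\|\mu\|\ge S\rho/4$. Each bead contributes at least $A\rho-\|v\|\ge1$. Every convex combination exceeds $2\varepsilon$, a contradiction.

*Case 3: $\|\tilde z-u\|<\rho$ and $|\eta-D|\ge\rho$.* Here $\gamma=1$. Along the vector $(\omega'(\eta),1,0)$, whose norm is at most $2$, the derivative of (5.2) is

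$$-\Delta-\mu^T\omega'(\eta)+4\operatorname{sign}(\eta)(|\eta|-D)_+^3.$$

By (5.1), $|\mu^T\omega'|\le C\|\mu\|/D\le\Delta/2$. So the derivative is at most $-\Delta/2$ for $\eta\le D-\rho$, and at least $\Delta$ for $\eta\ge D+\rho$. Each bead contributes $A(\eta-D)-v_i$, which has the same sign and absolute value at least $1$. Hence $\|\nabla F^*(x)\|\ge\Delta/4-\nu>\varepsilon$, a contradiction.

*Case 4: $\|\tilde z-u\|<\rho$ and $|\eta-D|<\rho$.* The first bead has value at most $h_j-1+A\rho^2+A\|y\|^2/2<h_j-1/2$. Since $\phi_{a_j}\ge h_j-1/4$, the room is not flat.

It follows that $j=N$. Flatness again gives $\phi_{a_N}(x)\le h_N+1/4$, and Lemma 4.1(b) applies with this piece alone. The $z$-part of $v-\ell_{a_N}$ has norm at most $4^{-J}$. For $\|z\|>2$, the $z$-gradient of $\phi_{a_N}-v^Tx$ therefore has norm at least $2^{-J}-4^{-J}>2\varepsilon$. So $\|z\|\le2$, and

$$\|\nabla\Gamma(z)\|\le2^J(4^{-J}+2\varepsilon)\le\tau',\qquad\nabla^2\Gamma(z)\succeq-2^{J+1}\varepsilon I\succeq-I.$$

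Now apply (4.4). ∎

For $j<N$, the *key* of $a_j$ is the set $\{\|z\|\le1000r,\ \|Y-Y_{\bar v}\|\le2r\}$, where $\bar v$ is the true cell. The *wrong arm* is the part of the box where $\operatorname{sign}(\Delta)\eta\le-D/4$.

We need two simplified forms of the room. In the *reduced* form, $\Theta_a$ keeps only the true cell, and the vector $w_a^\pm$ of the wrong edge is replaced by zero. In the *bare* form, $\omega=0$, $\gamma=0$ and $W=b$. The bounds on rooms in Lemma 4.3, and fact (G), hold for both forms.

**Lemma 5.2.** *On the key of $a_j$ we have $F\le E_j+2S$. On its wrong arm we have $F^*>E_j+3S$. The second bound remains valid if true pieces are omitted or rooms are replaced by their reduced or bare forms.*

*Proof.* On the key, $\gamma=0$, $\omega=0$, and the quartic terms vanish. The terms of (5.2) in $y$ and $\eta$, apart from $SW$, sum to at most $A\|Y-Y^*\|^2/2\le9Ar^2/2\le S$. Also $SW-\mu^Tz\le S$. Since $f\le\phi_a$ there, the first bound follows.

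Everywhere, and in each form of the room,

$$SW-\mu^Tz\ge S(\|\tilde z\|-3)-\|\mu\|(\|\tilde z\|+1)\ge-4S.$$

On the wrong arm, $-\Delta\eta\ge n^2S/16$ by (5.1). Put $t^*=E_j+3S+v^Tx$. Then $\phi_a(x)\ge t^*+S$ and $t^*\le h_j+1/4$. The supports of the first true leg miss the wrong arm. By (G), the sum in (4.1) is at most

$$e^{-t^*/\tau}\big(e^{-S/\tau}+Qe^{-3/(4\tau)}\big)<e^{-t^*/\tau},$$

because $S/\tau\ge4^{-J}/n$. This proves the second bound. ∎

We now describe what is known at *stage* $j$. The *revealed* pieces are $a_0,\dots,a_j$ and the true legs leading to them. Let $\mathcal I_j$ consist of:

- the labels of all true rooms;
- the centres of $a_0,\dots,a_j$;
- for $l<j$, the vector $u_{a_l}$ and the vectors $w,o$ of the true edge leaving $a_l$.

A point $x$ is *exceptional at stage $j$* if one of the following holds.

(E1) It lies in the support of an unrevealed piece.

(E2) For some $l\le\min\{j,N-1\}$, its $Y$-coordinates in $a_l$ are within $2r$ of $Y_{\bar v'}$, where $\bar v'$ is a cell of $a_l$ other than the true one.

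(E3) We have $j<N$ and, in the coordinates of $a_j$, either $\|\tilde z-u\|\le1/40$, or both $\|z\|\ge1000r$ and $\|z/\|z\|-u\|\le1/4$.

For a uniform unit vector $u\in R^m$, the cap $\{e_1^Tu\ge t\}$, $t\ge0$, has probability at most $e^{-mt^2/2}$ [2]. A ball of radius $1/4$ meets the sphere inside a cap with $t=7/8$. Hence

$$\Pr(u\text{ lies in a given ball of radius }1/4)\le2^{-m/2}.\tag{5.3}$$

**Lemma 5.3.** *A point determined by $\mathcal I_j$ and $\zeta_1,\dots,\zeta_{T+2}$ is exceptional at stage $j$ with probability at most $n^42^{-J}$.*

*Proof.* Condition on these data, so that $x$ is fixed.

For (E1), condition also on all tags. In the first $n-1$ coordinates, the centre of an unrevealed bead is a fixed convex combination of points attached to the two rooms of its edge. Assign the bead to a room that has weight at least $1/2$.

An unrevealed room, or a bead assigned to one, contains $x$ in its support with probability at most $(8D/n^{20})^{n-1}$, by the randomness of the room's centre. These probabilities sum to at most $n^{-2n}$.

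At most $n^C2^{2J}$ unrevealed beads are assigned to revealed rooms. The centre of each involves, with weight at least $1/2$, a vector $w$ or $o$ that is independent of the conditioning. By (5.3), these beads contribute at most $n^C2^{2J-m/2}$.

For (E2), fix $l$. By (4.2), at most one cell with the stored digits of $a_l$ can satisfy the distance condition. If it is not the true cell, its walk takes an edge off the true walk at some reading. Until it returns, each edge it takes has a fresh uniform tag. Each such edge leads to a true room with probability at most $2^{-J}$. Summing over steps and over $l$ gives at most $N^22^{-J}$.

Event (E3) has probability at most $2\cdot2^{-m/2}$, by (5.3) applied to $u_{a_j}$. Since $m\ge10J$ and $N\le n^2/50$, the claim follows. ∎

We can now prove the main result.

**Theorem 5.4.** *There are absolute constants $c,C>0$ with the following property. For every sufficiently large $n$ and every monotone method in the sense of Definition 2.2 that makes at most $2^{c\sqrt n}$ trials, there is $f\in\mathcal F(n,n^C)$ such that*

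$$\Pr\big(\text{the output is a }2^{-\sqrt n}\text{-point of }f(x)-v^Tx\big)\le1/n.$$

*The probability is over $v\sim N(0,I)$ and the random choices of the method. The conclusion holds even if the method is told $v$, and even if each threshold may exceed the current value by $2^{-\sqrt n}$.*

*Proof.* By Lemma 4.3 and rescaling, it suffices to treat the random function of section 4, with accuracy $\varepsilon$, threshold allowance $\varepsilon$ and at most $T$ trials. Fix a regular $v$ and the random choices of the method. Treat the output as a final trial point that receives no answer.

*A simulated run.* For $j<N$, form the soft minimum of the revealed pieces, with $a_0,\dots,a_{j-1}$ reduced and $a_j$ bare, and subtract $v^Tx$. Call the result $F^{(j)}$. It is determined by $\mathcal I_j$. Define $F^{(j)}_+$ in the same way, but with $a_j$ reduced. It is determined by $\mathcal I_{j+1}$.

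The simulation starts in stage $0$. The initial data at $x_0$ are those of $F^{(0)}$, which equals $F$ near the origin. In stage $j<N$, a trial in the key of $a_j$ is answered using $F^{(j)}_+$, and any other trial using $F^{(j)}$. The next stage begins as soon as a trial in the key is accepted.

In stage $N$, we use all true pieces, with $a_0,\dots,a_{N-1}$ reduced. The $t$th trial of this stage is answered with the legs of $\Gamma$ beyond $\zeta_t$ omitted.

*Exceptional points are unlikely.* The history at the start of stage $j$ is determined by $\mathcal I_j$. For $j<N$, imagine continuing from that history with every trial in the key rejected and all others answered by $F^{(j)}$. This gives a list of at most $T+1$ points determined by $\mathcal I_j$. The points tried in stage $j$, including the one that ends it, form an initial segment of this list. So Lemma 5.3 applies to a list containing them.

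The $t$th point of stage $N$ is determined by $\mathcal I_N$ and $\zeta_1,\dots,\zeta_{t-1}$, so Lemma 5.3 applies to it too. The centre of each omitted bead of $\Gamma$ has weight at least $1/2$ on some $\zeta_l$ with $l\ge t$. By (5.3), the $z$-part of the point lies in the support of an omitted bead with probability at most $2^{J/2-m/2}$.

Let $\Omega$ be the event that no simulated point is exceptional at its stage, and no point of stage $N$ meets an omitted bead in this way. Then

$$1-\Pr(\Omega)\le(N+1)(T+1)\big(n^42^{-J}+2^{J/2-m/2}\big)\le1/(2n).$$

*On $\Omega$ the simulated run is the real run.* Suppose that the runs agree up to a trial at $x$ in stage $j$. Since (E1) fails, no unrevealed piece contributes near $x$.

Suppose first that $x$ is in the wrong arm of some $a_l$ with $l<j$. A point of the key of $a_l$ has already been accepted. By Lemma 5.2 and monotonicity, the present threshold is at most $E_l+2S+T\varepsilon\le E_l+3S$, where $S$ belongs to that room. By Lemma 5.2 again, both runs reject $x$.

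Otherwise, since (E2) fails, each room $a_l$ with $l<j$ contributes near $x$ exactly as its reduced form does. For $j=N$, the omitted beads do not contribute. For $j<N$ and $x$ in the key, $a_j$ agrees near $x$ with its reduced form.

It remains to consider $j<N$ and $x$ outside the key. Since (E3) fails, $\gamma=0$ near $x$. If $|\eta|>1$, both the room and its bare form exceed $3$, and neither contributes. If $|\eta|\le1$, then $\tilde z=z$ near $x$. For $\|z\|\ge1000r$, Lemma 4.2(b) and the failure of (E3) give $\psi=0$ near $z$. For $\|z\|<1000r$, the failure of (E2) gives $\Theta_a=0$ near $Y$, so the bracket in $W$ vanishes. Thus the room agrees near $x$ with its bare form.

In all these cases the two runs receive the same answer.

*The output fails on $\Omega$.* Since (E1) fails at the output, $F=F^*$ near it. If the run ends before stage $N$, the output lies outside the support of $a_N$. If it ends in stage $N$, the last leg of $\Gamma$ is still omitted, so the output's $z$-part lies outside the support of the last bead. But the proof of Lemma 5.1, through (4.4), shows that every $\varepsilon$-point of $F^*$ lies in the support of $a_N$ and that the last bead of $\Gamma$ is flat at its $z$-part. Thus the output is not an $\varepsilon$-point.

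Adding the probability that $v$ is not regular, the success probability averaged over the random $f$ is at most $1/n$. The law of $f$ does not depend on $v$ or on the method's choices, so some fixed $f$ satisfies this bound. Finally, $T\ge2^{c\sqrt n}$ for a suitable $c>0$. ∎

**Remark 5.5.** (1) Take $B=n^C$, $\delta=1/(5n)$ and accuracy $2^{-\sqrt n}$ in Theorem 3.3. Algorithm 2.3 then succeeds with probability at least $1-1/n$ in $n^{O(1)}$ trials, on the class of Theorem 5.4.

(2) Put $\varepsilon=2^{-\sqrt n}$. In dimension $\log_2^2(1/\varepsilon)$, monotone methods need $\varepsilon^{-c}$ trials, while a power of $\log(1/\varepsilon)$ suffices with $M=1$.

## 6. Conclusions

In the model of Definition 2.2, memory $M=0$ and memory $M=1$ lead to different complexities for randomly perturbed problems with Lipschitz Hessian. The first requires $2^{c\sqrt n}$ trials to reach second-order accuracy $2^{-\sqrt n}$, and the second only polynomially many. No choice of directions or steplengths removes this cost of monotonicity.

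The lower bound does not cover line searches that interpolate the values at rejected points, and the hard functions do not have polynomially bounded fourth derivatives. Algorithm 2.3 serves to establish the gap, and its bound is too large to suggest practical use. We have not determined how the algorithm of [18] behaves on this class when $M>0$, nor whether the exponent $\sqrt n$ is optimal.
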